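# Sharp worst-case error of finite dimensional reductions of the shot-noise mean field of quadratic integrate-and-fire neurons with Lorentzian initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ageeva and Goldobin derived a four dimensional circular cumulant reduction of the shot-noise mean field of a sparse inhibitory network of quadratic integrate-and-fire neurons. We determine how much can be gained by adding variables. Let the population start from an arbitrary Lorentzian state, and let the modulation of the current be bounded together with its first $m$ derivatives. Among all nonlinear ordinary differential equation models with $d$ variables, the smallest worst-case $L^1$ error of the firing rate on a fixed time interval is of exact order $d^{-m-2}$. This holds for every in-degree, every pulse strength and every positive bound on the modulation. For $m=0$, accuracy $\delta$ thus costs order $\delta^{-1/2}$ variables, whereas two variables are exact without noise. The obstruction is an echo: a nearly synchronous population records its input and replays it backwards. The lower bound persists for any fixed positive $C^2$ initial density, including the asynchronous state, if a hyperpolarizing step of duration $O(\log d)$ is allowed. For sufficiently weak pulses, weak modulation acting for a time $O(\log d)$ suffices, with an arbitrarily small loss in the exponent.

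## 1 Introduction

A globally coupled population of quadratic integrate-and-fire neurons (QIFs) with a Lorentzian voltage distribution obeys two ordinary differential equations exactly, whatever the input [1,2]. Exact reductions also exist for Cauchy noise [3]. For Gaussian noise one truncates expansions in circular cumulants or pseudocumulants [4,5]. Sparse balanced networks call for shot noise [6,7]. Ageeva and Goldobin [8] obtained a two circular cumulant (2CC) reduction for this case and found it accurate, over a wide parameter range, under constant and sinusoidal currents. The cumulants they computed decrease rapidly with the order, so one may hope that further variables reduce the error geometrically.

Little is known about the limits of this programme. Goldobin and Dolmatova [9] showed that the Ott–Antonsen ansatz is the only admissible exact truncation of a circular cumulant series. This does not bound the error of approximate models, or of models in other variables. Slow convergence is well known for linear reduced spaces in transport problems, but nonlinear reductions can escape it [10], as the noiseless QIF population shows. We know of no earlier quantitative lower bound for arbitrary nonlinear reductions of the shot-noise equation.

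In the rescaled units of [8], the mean field equation with current $I_0[1+\eta(t)]$ is

$$
\partial_tP=-\partial_V\big[(V^2+1+\eta(t))P\big]+K\nu(t)\big[P(V+\alpha,t)-P(V,t)\big],\qquad \nu=\lim_{V\to\infty}V^2P. \tag{1}
$$

Here $K>0$ is the in-degree and $\alpha=g_0/(K^{3/4}\sqrt{i_0})>0$ is the pulse strength. A *state* is a positive $C^2$ probability density $w$ of $\operatorname{arccot}V\in\mathbb T=\mathbb R/\pi\mathbb Z$. In terms of the genuine phase $\psi$ of [8], $\operatorname{arccot}V=(\pi-\psi)/2$. The *Lorentzian* (Ott–Antonsen) states are

$$
w(x)=\frac{\gamma/\pi}{\sin^2(x-x_0)+\gamma^2\cos^2(x-x_0)},\qquad x_0\in\mathbb T,\quad 0<\gamma\le1. \tag{2}
$$

Fix $\eta_0>0$ and an integer $m\ge0$. A modulation $\eta\in C^m(\mathbb R)$ is *admissible* if it vanishes for $t\le0$ and $|\eta^{(j)}|\le\eta_0$ for $0\le j\le m$. A *reduction of dimension $d$* is a system

$$
\dot Z=F(Z,\eta(t),t),\qquad \nu_{\rm r}=H(Z,\eta(t),t) \tag{3}
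$$

on an open subset of $\mathbb R^d$. We require only that $F$ be continuous and locally Lipschitz in $Z$, and that $H$ be Borel measurable. The point $Z(0)$ may be any function of the initial state, and the reduction may depend on all parameters. Its *error* on a time interval is $\int|\nu-\nu_{\rm r}|\,dt$, taken to be infinite if the solution of (3) ceases to exist. The 2CC model is a reduction with $d=4$.

**Theorem 1.** *Let $K,\alpha,\eta_0,T>0$ and $m\ge0$. Let $E(d)$ be the infimum, over reductions of dimension $d$, of the supremum of the error on $[0,T]$ over Lorentzian initial states and admissible modulations. There are $c,C>0$ such that*

$$
c\,d^{-m-2}\le E(d)\le C\,d^{-m-2}\qquad\text{for all } d\ge1 .
$$

The states used for the lower bound become narrower as $d$ grows. The next theorem shows that the input can itself create such states.

**Theorem 2.** *Let $K,\eta_0>0$ and $m\ge0$, and fix any initial state. Below, $c>0$ is independent of $d$ and of the reduction.*

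*(a) Let $\alpha>0$. For each $d\ge1$ there is $L=\frac12\ln d+O(1)$ such that every reduction of dimension $d$ has error at least $c\,d^{-m-2}$ on $[L,L+\pi]$ for some input of the following form: $\eta=-2$ on $[0,L)$, followed by a time-shifted admissible modulation.*

*(b) For each $\kappa>0$ there is $\alpha_0=\alpha_0(K,\eta_0,m,\kappa)>0$ such that the following holds for $0<\alpha\le\alpha_0$. For each $d\ge1$ there is $L=O(\ln 2d)$ such that every reduction of dimension $d$ has error at least $c\,d^{-m-2-\kappa}$ on $[L,L+\pi]$ for some admissible modulation.*

At fixed $K$, small $\alpha$ means large $i_0/g_0^2$, which is where [8] found the 2CC model most accurate.

Informally, the mechanism is as follows. The tail of a cluster of width $\epsilon$ fires at a rate of order $\epsilon$ ahead of the main volley. These spikes knock a few neurons out of the cluster. Each such neuron is delayed by a finite amount, which depends on the input received so far. Shortly before the volley, earlier pulses cause longer delays. The displaced neurons therefore fire after the volley in reverse order, and reproduce the input with time resolution $\epsilon$. A reduction must remember about $1/\epsilon$ numbers to predict this. The effect differs from the echo of Ott et al. [11], which relies on a spread of natural frequencies.

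Section 2 removes the modulation from the transport term and gives two a priori estimates. Section 3 analyses the echo and proves the lower bound of Theorem 1. Section 4 proves the upper bound, and Section 5 proves Theorem 2. Section 6 discusses the scope of the results.

## 2 Continuity equation in the frame of a pulse-free neuron

We use the Möbius frame of Watanabe and Strogatz [12,13], written in Ermakov–Pinney variables [14]. The link between a kicked Riccati equation and a linear second order equation goes back at least to Frisch and Lloyd [15].

Let $y=\rho e^{i\theta}$ solve $\ddot y+(1+\eta)y=0$ with $y(0)=1$, $\dot y(0)=i$ and $\theta(0)=0$. Then

$$
\ddot\rho+(1+\eta)\rho=\rho^{-3},\qquad \dot\theta=\rho^{-2}. \tag{4}
$$

For bounded $\eta$ and bounded times, $|y|$ and $|\dot y|$ are bounded. The Wronskian gives $|y||\dot y|\ge1$, so $\rho$ is also bounded below.

Define the *label* $x\in\mathbb T$ of a neuron by

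$$
V=-\dot\rho/\rho+\rho^{-2}\cot(x-\theta).
$$

The right-hand side is minus the logarithmic derivative of $\rho\sin(x-\theta)$, so it solves $\dot V=V^2+1+\eta$. Thus the label is constant between pulses and equals $\operatorname{arccot}V$ at $t=0$. The neuron fires when $\theta=x$ modulo $\pi$. A pulse at $\theta=s$ sends $x$ to $\Phi_{s,a}(x)$, where

$$
\cot\big(\Phi_{s,a}(x)-s\big)=\cot(x-s)-a,\qquad a=\alpha\rho^2 .
$$

Let $M_{s,a}$ be the push-forward of densities by $\Phi_{s,a}$. With $\theta$ as time, Eq. (1) for the label density $f(x,\theta)$ becomes

$$
\partial_\theta f=Kr(\theta)\,\big(M_{\theta,a(\theta)}f-f\big),\qquad r(\theta)=f(\theta,\theta),\qquad \nu\,dt=r\,d\theta . \tag{5}
$$

The modulation now enters only through the pulse amplitude $a(\theta)$.

In the rest of this section, $a:[0,\Theta]\to[0,A]$ is any piecewise continuous function, and constants depend only on $K,A,\Theta$. We write $\|\cdot\|$ and $\|\cdot\|_D$ for the $L^1$ norms on $\mathbb T$ and on $D$, and $\|f\|_{k,1}=\sum_{j\le k}\|\partial_x^jf\|$.

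The map $\Phi_{s,a}$ is the time-$a$ flow of the vector field $\sin^2(x-s)\,\partial_x$. It is an increasing diffeomorphism of $[s,s+\pi]$ with $e^{-a}\le\Phi'_{s,a}\le e^a$, and

$$
0\le\Phi_{s,a}(x)-x\le ae^a\sin^2(x-s). \tag{6}
$$

Pulses only delay spikes, so

$$
\|M_{s,a}g\|_{(s,X)}\le\|g\|_{(s,X)}\qquad(s\le X\le s+\pi). \tag{7}
$$

Equation (5) is an ordinary differential equation in $C^2(\mathbb T)$, locally Lipschitz in $f$, and it conserves mass. While $f>0$, (7) gives $\frac{d}{d\theta}\int_\theta^Xf\,dx\le-r$. Hence $\int r\le1$ over any interval of length at most $\pi$. Since $\partial_\theta f\ge-Krf$, it follows that

$$
\int_0^\Theta r\le 1+\Theta/\pi,\qquad f(x,\theta)\ge e^{-K}f(x,s)\quad(s\le\theta\le s+\pi). \tag{8}
$$

So positivity persists, and Gronwall's inequality gives global existence.

For $k\le2$ we have $\|M_{s,a}f\|_{k,1}\le(1+Ca)\|f\|_{k,1}$, and also $\min M_{s,a}f\ge e^{-a}\min f$. Apply Gronwall's inequality to $f\exp(K\int_0^\theta r)$. With $w=f(\cdot,0)$ and $\bar a=\sup a$, this gives

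$$
\|f(\cdot,\theta)\|_{k,1}\le e^{C\bar a}\|w\|_{k,1},\qquad \min f(\cdot,\theta)\ge e^{-C\bar a}\min w . \tag{9}
$$

### 2.1 Two estimates uniform in the initial state

Let $f,\hat f$ solve (5) with the same initial state and amplitudes $a,\hat a$. Write $M,\hat M$ for their operators and put $g=f-\hat f$. Then

$$
\partial_\theta g=K\hat r(\hat Mg-g)+K(r-\hat r)(\hat Mf-f)+S, \tag{10}
$$

$$
S=Kr\,(M-\hat M)f=-Kr\int_{\hat a}^{a}M_{\theta,a'}\,\partial_x\big[\sin^2(x-\theta)f\big]\,da' . \tag{11}
$$

**Lemma 1.** *Let $X\le\Theta$. Suppose either that $D_\theta=\mathbb T$, or that $X\le\pi$ and $D_\theta=(\theta,X)$. Then*

$$
\sup_{\theta\le X}\|g(\cdot,\theta)\|_{D_\theta}+\int_0^X|r-\hat r|\,d\theta\le C\int_0^X\|S(\cdot,\theta)\|_{D_\theta}\,d\theta .
$$

*Proof.* For $\theta\le Y\le\theta+\pi$, (7) and (10) give, almost everywhere,

$$
\frac{d}{d\theta}\|g\|_{(\theta,Y)}\le-|r-\hat r|+2K|r-\hat r|\,\|f\|_{(\theta,Y)}+\|S\|_{(\theta,Y)} . \tag{12}
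$$

The same holds on $\mathbb T$ without the first term on the right. In both cases of the lemma, $G=\|g\|_{D_\theta}$ therefore satisfies $G'\le2K|r-\hat r|+\|S\|_{D_\theta}$.

By (8), $[0,X]$ splits into boundedly many cells $[\theta_j,\theta_{j+1}]$ of length at most $\pi$, with $\int r\le e^{-K}/(4K)$ on each. Within a cell, (8) gives

$$
\|f(\cdot,\theta)\|_{(\theta,\theta_{j+1})}\le e^K\int_\theta^{\theta_{j+1}}r\le\frac1{4K}.
$$

Integrating (12) with $Y=\theta_{j+1}$ yields

$$
\int_{\theta_j}^{\theta_{j+1}}|r-\hat r|\le2G(\theta_j)+2\int_{\theta_j}^{\theta_{j+1}}\|S\|_{D_\theta}.
$$

Combine this with the bound on $G'$ and induct on $j$, starting from $G(0)=0$. ∎

Fix $x_0$. Put $\omega(x)=\operatorname{dist}(x,x_0+\pi\mathbb Z)$ and $\mu_p(\theta)=\int_{\mathbb T}\omega^pf\,dx$. By (6),

$$
|\Phi_{s,a}(x)-x|\le Ca\big(\omega(x)+\omega(s)^2\big),\qquad \omega(\Phi_{s,a}(x))\le C\big(\omega(x)+\omega(s)^2\big). \tag{13}
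$$

**Lemma 2.** *For $p=1,2$,*

$$
\sup_{\theta\le\Theta}\mu_p(\theta)+\int_0^\Theta r(\theta)\,\omega(\theta)^p\,d\theta\le C\mu_p(0).
$$

*Proof.* Cut $[0,\Theta]$ at the points of $x_0+\frac\pi2\mathbb Z$. On each cell $[\theta_1,\theta_2]$ the function $\omega$ is monotone. If $s\le x\le\Phi_{s,a}(x)$ all lie in the cell, then $\omega(\Phi_{s,a}(x))\le C\omega(x)$. This is immediate when $\omega$ decreases. When $\omega$ increases, it follows from (13) and $\omega(s)\le\omega(x)$.

Hence $u(\theta)=\int_\theta^{\theta_2}\omega^pf\,dx$ satisfies $u'+r\,\omega(\theta)^p\le Cru$. By (8), $\int_{\theta_1}^{\theta_2}r\omega^p\le C\mu_p(\theta_1)$. Next, (13) gives $\mu_p'\le Cr(\mu_p+\omega(\theta)^p)$, so $\mu_p\le C\mu_p(\theta_1)$ on the cell. Induct over the cells. ∎

## 3 Echo of the modulation in the firing rate

Fix $x_0\in(0,\min(T,\pi))$. For $0<\epsilon\le1\le Q$, call a state $w$ an *$(\epsilon,Q)$-cluster* if

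$$
\int_{\{\omega>\ell\}}w\le\frac\epsilon\ell\quad\text{for all }\ell>0,\qquad w\ge\frac\epsilon Q,\qquad \|w\|_{2,1}\le\frac{Q^2}{\epsilon^2}. \tag{14}
$$

The first condition implies $\int\omega^2w\le\pi\epsilon$. Constants in this section depend only on $K,\alpha,\eta_0,m,T,x_0$.

**Proposition 1.** *There is $c_*\in(0,1)$ with the following property. Let the initial state be an $(\epsilon,Q)$-cluster, and let $n\ge2d$ be an integer with*

$$
\frac{Q^2}{c_*\sqrt\epsilon}\le n\le\frac{c_*}{Q^2\epsilon}. \tag{15}
$$

*Then every reduction of dimension $d$, started from any point, has error at least $c_*\epsilon\,Q^{-1}n^{-m-1}$ on $[0,T]$ for some admissible modulation.*

*Proof.* **Step 1: the recording and replay intervals.** For $0\le s<x_0$, let $\xi(s)=\Phi_{s,\alpha}(x_0)$. This is the new label of a neuron knocked out of the cluster at time $s$. With $v=\cot(x_0-s)$,

$$
\xi'(s)=1-\frac{1+v^2}{1+(v-\alpha)^2},
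$$

which is negative for $v>\alpha/2$. Also $\xi(s)\downarrow x_0$ as $s\uparrow x_0$. Choose $s_0\in(0,x_0)$ with $\xi'(s_0)<0$ and $\xi(s_0)<\min(T,\pi)$, and fix $x_2\in(x_0,\xi(s_0))$.

For $s\in[0,x_2]$, $a\ge\alpha/2$ and $x$ near $\xi(s_0)$, the displacement $\Phi_{s,a}(x)-x$ has a positive lower bound. So there is a short interval $R=[X_-,X_+]$, with $\xi(s_0)$ in its interior, such that

$$
\Phi_{s,a}(X_-)\ge X_+\qquad(0\le s\le x_2,\ a\ge\alpha/2). \tag{16}
$$

Choose $W=[s_-,s_+]$ around $s_0$ so that $\xi'<0$ on $W$ and $\xi(W)$ lies in the interior of $R$. By continuity, there are $x_1\in(s_+,x_0)$ and $b_0\in(0,\alpha/2)$ with

$$
\Phi_{s,a}(x_1)\ge X_-\qquad(s\in W,\ |a-\alpha|\le b_0). \tag{17}
$$

We take the intervals short enough that

$$
0<s_-<s_+<x_1<x_0<x_2<X_-<X_+<\min(T,\pi).
$$

**Step 2: two inputs that the reduction confuses.** We use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [16]: a continuous map $S^d\to\mathbb R^d$ takes equal values at some antipodal pair.

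Realize $S^d$ as the unit sphere in the space of real polynomials $p$ of degree at most $d$. At most $d$ of the numbers $|p(0)|,\dots,|p(n-1)|$ vanish. By compactness, the $(d+1)$-th smallest is at least some $\tau>0$ on the whole sphere. Let $e_j(p)$ be $p(j)/\tau$ clipped to $[-1,1]$. These functions are odd and continuous, and for each $p$ at least $n/2$ of them equal $\pm1$.

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $|\varphi|\le1$. Put $h=|W|/n$ and

$$
u_p(\theta)=\sum_{j=0}^{n-1}e_j(p)\,\varphi\Big(\frac{\theta-s_-}{h}-j\Big),\qquad a_p=\alpha+Bu_p,\qquad B=c_1n^{-m-2}.
$$

Then $|u_p|\le1$ and $\int_Wu_p^2\ge c$.

To realize $a_p$, set $\sigma=(\alpha/a_p)^{1/2}$ and

$$
t(\theta)=\int_0^\theta\sigma^{-2},\qquad \eta_p(t(\theta))=\sigma^4+\sigma^3\sigma''-1 .
$$

Since $d/dt=\sigma^2\,d/d\theta$, the function $\rho=1/\sigma$ solves (4). We have $\|a_p-\alpha\|_{C^{m+2}}\le Cc_1$, so $\eta_p$ is admissible for a small fixed $c_1\le\min(1,b_0)$. Because $\int u_p=0$, outside $W$ we have $t=\theta$ and $\eta_p=0$.

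We may assume that (3) has a solution on $[0,T]$ for every $\eta_p$. Then $p\mapsto Z(s_+)$ is continuous and takes the same value at some pair $\pm p$. The outputs $\nu_{\rm r}$ for these two inputs coincide after time $s_+$.

Write $u=u_p$, and let $f,\hat f$ be the true solutions for $a=\alpha+Bu$ and $\hat a=\alpha-Bu$. One of the two errors is at least $\frac12\|r-\hat r\|_R$. It remains to bound this quantity from below.

**Step 3: neurons displaced once dominate the replay.** The function $\omega$ has a positive lower bound on $[0,x_1]\cup[x_2,X_+]$. By Lemma 2, for $s\le X_+$,

$$
\int_0^{x_1}r+\int_{x_2}^{X_+}r+\|f(\cdot,s)\|_{(0,x_1)}+\|f(\cdot,s)\|_{(x_2,X_+)}\le C\epsilon, \tag{18}
$$

and likewise for $\hat f$. By (5), (8) and (14),

$$
\|f(\cdot,s)-w\|\le C\epsilon,\qquad r(s)\ge e^{-K}\epsilon/Q\qquad(s\in W). \tag{19}
$$

On a fixed interval $D$ we have the interpolation inequality

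$$
\|f_x\|_D\le C\big(\ell^{-1}\|f\|_D+\ell\|f_{xx}\|_D\big),\qquad 0<\ell\le1 .
$$

By (9), $\|f_{xx}\|\le CQ^2/\epsilon^2$. Taking $\ell=\epsilon/Q$ on $\mathbb T$ gives $\|f_x\|\le CQ/\epsilon$. Taking $\ell=\epsilon^{3/2}/Q$ on $(0,x_1)$ gives $\|f_x\|_{(0,x_1)}\le CQ/\sqrt\epsilon$.

The source $S(\cdot,s)$ vanishes unless $s\in W$. From (11), (17) and (18),

$$
\int_W\|S\|\,ds\le CQB,\qquad \int_W\|S\|_{(s,X_-)}\,ds\le CQB\sqrt\epsilon .
$$

The two cases of Lemma 1 now give

$$
\sup_{s\le X_+}\|g\|+\int_0^{X_+}|r-\hat r|\le CQB,\qquad \sup_{s\le X_-}\|g\|_{(s,X_-)}+\int_0^{X_-}|r-\hat r|\le CQB\sqrt\epsilon . \tag{20}
$$

For $x\in R$, integrate (10) up to $\theta=x$:

$$
r(x)-\hat r(x)=\int_0^xe^{-K\int_s^x\hat r}\Big[S+K\hat r\hat Mg+K(r-\hat r)(\hat Mf-f)\Big](x,s)\,ds .
$$

We estimate the contribution of the last two terms in $L^1(R)$.

- For $s\le x_2$, (16) gives $\|\hat Mg\|_R\le\|g\|_{(s,X_-)}$. Also $\|\hat Mf-f\|\le2$. By the second bound in (20), these times contribute at most $CQB\sqrt\epsilon$.
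- For $s>x_2$, (7) and (18) give $\int_{x_2}^{X_+}\hat r\le C\epsilon$ and $\|\hat Mf-f\|_{(s,X_+)}\le C\epsilon$. By the first bound in (20), these times contribute at most $CQB\epsilon$.

For $s\in W$ and $x\in R$, (18) shows that the exponential factor equals $q+O(\epsilon)$, where $q=\exp(-K\int_0^{x_2}\hat r)\ge e^{-K}$. Therefore

$$
\Big\|\,r-\hat r-q\int_WS(\cdot,s)\,ds\,\Big\|_R\le CQB\sqrt\epsilon . \tag{21}
$$

**Step 4: reading the echo.** Define $\chi(\xi(s))=-h^{-1}\int_{s_-}^su$ for $s\in W$, and let $\chi=0$ elsewhere on $\mathbb T$. This function is smooth and supported inside $R$. It satisfies

$$
|\chi|\le1,\qquad |\chi'|\le Cn,\qquad |\chi''|\le Cn^2,\qquad \chi'(\xi(s))=\frac{u(s)}{h|\xi'(s)|}.
$$

With $\Gamma_s(x)=\chi'(x)\sin^2(x-s)$,

$$
\int\chi\,S(x,s)\,dx=Kr(s)\int_{\alpha-Bu(s)}^{\alpha+Bu(s)}\int\Gamma_s\big(\Phi_{s,a}(x)\big)f(x,s)\,dx\,da .
$$

Replacing $\Gamma_s(\Phi_{s,a}(x))$ by $\Gamma_s(\xi(s))$ changes it by at most $Cn[\min(1,n\omega(x))+nB]$. By (14),

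$$
\int\min(1,n\omega)\,w\le\int_0^1\min(1,n\epsilon/v)\,dv\le2\sqrt{n\epsilon}.
$$

By (19), the same bound holds for $f(\cdot,s)$ up to a constant factor. By (15), $nB\le1/n\le\sqrt\epsilon$. Finally, $u(s)\Gamma_s(\xi(s))\ge c\,n\,u(s)^2$. Hence

$$
\int\chi\,S(x,s)\,dx\ge r(s)\,Bn\,\big(c\,u(s)^2-C\sqrt{n\epsilon}\,\big).
$$

Integrate over $W$, using (19) for the first term and (18) for the second. Together with (21), this gives

$$
\int_R\chi\,(r-\hat r)\ge Bn\epsilon\Big(\frac cQ-C\sqrt{n\epsilon}-\frac{CQ}{n\sqrt\epsilon}\Big). \tag{22}
$$

By (15), the bracket is at least $(c-C\sqrt{c_*}-Cc_*)/Q$, which exceeds $c/(2Q)$ for small $c_*$. Since $|\chi|\le1$ and $B=c_1n^{-m-2}$, the proposition follows after decreasing $c_*$ if necessary. ∎

**Proof of the lower bound in Theorem 1.** For the state (2),

$$
\int_{\{\omega>\ell\}}w\le\frac{2\gamma}\pi\cot\ell\le\frac\gamma\ell\quad(0<\ell\le\pi/2),\qquad w\ge\frac\gamma\pi,\qquad \|w\|_{2,1}\le\frac C{\gamma^2}.
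$$

So it is a $(\gamma,Q_0)$-cluster with an absolute constant $Q_0$. Take $n=\max(2d,n_0)$ and $\gamma=c_*/(Q_0^2n)$. Condition (15) holds if the constant $n_0$ is large. Proposition 1 gives an error of at least $c\,n^{-m-2}$. ∎

The error is committed on $R$, after the main volley, so it does not come from mistiming a narrow peak. A power law also survives integration in time. Integrating (22) by parts shows that the worst-case error of the cumulative spike count, $\sup_{t\le T}|\int_0^t(\nu-\nu_{\rm r})|$, is at least $c\,d^{-m-3}$.

## 4 A reduction that attains the bound

The upper bound rests on the following estimate, which is uniform as $\gamma\to0$.

**Lemma 3.** *In the setting of Lemma 1, for every Lorentzian initial state,*

$$
\int_0^\Theta|r-\hat r|\,d\theta\le C\sup|a-\hat a|,\qquad C=C(K,A,\Theta).
$$

*Proof.* Centre $\omega$ at the point $x_0$ of (2). Initially $\mu_2\le\pi\gamma$ and $\|w\|_{1,1}\le C/\gamma$. By Lemma 2 and (9),

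$$
\int_0^\Theta r\,\omega^2\le C\gamma,\qquad \|f\|_{1,1}\le C/\gamma . \tag{23}
$$

Put $J(\theta)=\int\omega|f_x|\,dx$. The initial density is a nonincreasing function of $\omega$, so integration by parts gives $J(0)\le1$. By (13) and a change of variables,

$$
\int\omega\,|\partial_xMf|\,dx\le C\int\big(\omega(x)+\omega(\theta)^2\big)\big(|f_x|+f\big)\,dx .
$$

Hence $J'\le Cr\,(J+1+\omega(\theta)^2/\gamma)$, and (23) gives $J\le C$. Since $\sin^2(x-\theta)\le\pi\omega(x)+2\omega(\theta)^2$,

$$
\big\|\partial_x[\sin^2(x-\theta)f]\big\|\le C\big(1+\omega(\theta)^2/\gamma\big).
$$

By (11) and (23), $\int_0^\Theta\|S\|\,d\theta\le C\sup|a-\hat a|$. Apply Lemma 1. ∎

**Proof of the upper bound in Theorem 1.** For admissible $\eta$ we have uniform bounds $\theta(T)\le\Theta$ and $a\le A$ up to time $T$. Extend $a$ by the value $\alpha$ to $\theta\le0$. By (4), it is uniformly bounded in $C^{m+2}(-\infty,\theta(T)]$.

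The reduction follows the frame exactly and stores local averages of $a$. Storing a signal in the state of a differential equation is a familiar device; see for example [17]. Let $h=\Theta/n$, and fix $\phi\in C_c^\infty(-1,0)$ with $\int\phi=1$. The $n+5$ variables are:

- $\rho,\dot\rho,\theta$, which obey (4);
- the constants $x_0,\gamma$;
- $q_1,\dots,q_n$, with $\dot q_j=\alpha h^{-1}\phi(\theta/h-j)$ and $q_j(0)=0$.

Put $q_j=\alpha$ for $j\le0$. Since $\alpha\,dt=a\,d\theta$, as soon as $\theta\ge jh$ we have

$$
q_j=\int a(jh+hv)\,\phi(v)\,dv .
$$

On $[jh,(j+1)h)$, take the polynomial of degree at most $m+1$ whose corresponding averages are $q_j,\dots,q_{j-m-1}$. It exists and is unique, because averaging against $\phi$ acts on these polynomials as a triangular map with unit diagonal, and interpolation at $m+2$ points is unique. Let $\hat a$ be this polynomial clipped to $[0,A]$. Before clipping, the procedure reproduces polynomials of degree $m+1$ and is invariant under scaling. Taylor's theorem therefore gives $|a-\hat a|\le Ch^{m+2}$ on $[0,\theta(T)]$.

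Let $\hat r$ be the rate in (5) with amplitude $\hat a$ and initial state (2). The value $\hat r(\theta)$ is a continuous function of $\theta,x_0,\gamma,q_1,\dots,q_n$, and it does not involve any $q_j$ with $jh>\theta$. So $\nu_{\rm r}=\rho^{-2}\hat r(\theta)$ is an output of the form (3). By Lemma 3,

$$
\int_0^T|\nu-\nu_{\rm r}|\,dt=\int_0^{\theta(T)}|r-\hat r|\,d\theta\le Cn^{-m-2}.
$$

This settles $d\ge6$. For $d\le5$, take $\nu_{\rm r}=0$ and use (8). ∎

## 5 Lower bounds for a fixed initial state

Theorem 2 applies in particular to asynchronous states. A continuous time-independent density obeys $w'=K\nu(w-M_{0,\alpha}w)$, so it is smooth. It is positive because $w'\le K\nu w$ and $w$ is periodic and not identically zero.

We take $x_0=3\pi/4$ and $T=\pi$. In each case we prepare a cluster by time $L$, restart the frame, and apply Proposition 1 from the point $Z(L)$.

### 5.1 A hyperpolarizing step

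**Proof of Theorem 2(a).** Constants may depend on the initial state but not on $L$. For $\eta=-2$, the variable $\zeta=(V-1)/(V+1)$ obeys $\dot\zeta=2\zeta$ between pulses. Its density is $(1+V)^2P/2$. The region $V\ge0$ corresponds to $|\zeta|\le1$, and backward characteristics stay in it.

Let $U(t)=\sup_{V\ge0}(1+V)^2P(V,t)$ and $\Lambda(t)=K\int_0^t\nu$. For $V\ge0$ we have $(1+V)^2P(V+\alpha,t)\le U(t)$. Integration along characteristics gives

$$
e^{2t+\Lambda(t)}U(t)\le U(0)+\int_0^tK\nu(s)\,e^{2s+\Lambda(s)}U(s)\,ds .
$$

Hence $U(t)\le U(0)e^{-2t}$. Both $\nu(t)$ and the probability of $V(t)\ge0$ are at most $U(t)$. In particular, $\int_0^L\nu\le C$.

Let $e^{-2L}\le\ell\le1$ and $s=L-\frac12\ln(1/\ell)$. Note that $1/\zeta=\tan(\operatorname{arccot}V-x_0)$. A neuron with $V(s)<0$ that receives no pulse in $[s,L]$ has $|1/\zeta(L)|\le\ell$, and therefore $\omega\le\ell$ at time $L$. The complementary event has probability at most $Ce^{-2s}=Ce^{-2L}/\ell$. After enlarging $C$, this gives the first condition in (14) for all $\ell$, with $\epsilon=Ce^{-2L}$.

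The density of $x=\operatorname{arccot}V$ satisfies

$$
\partial_tw=\partial_x(w\cos2x)+K\nu\,(M_{0,\alpha}w-w).
$$

Along characteristics $\dot w\ge-(2+K\nu)w$, so $w(\cdot,L)\ge ce^{-2L}$. Differentiating in $x$ gives continuity equations with sources for $w_x$ and $w_{xx}$. Their norms $D_k=\|\partial_x^kw\|$ obey

$$
\dot D_1\le2D_1+4+C\nu(1+D_1),\qquad \dot D_2\le4D_2+12D_1+8+C\nu(1+D_1+D_2).
$$

Thus $D_1\le Ce^{2t}$ and $D_2\le Ce^{4t}$. For large $L$, the state at time $L$ is an $(\epsilon,Q)$-cluster with $Q$ independent of $L$.

Take $n=\max(2d,n_0)$ with $n_0$ large, and choose $L$ so that $\epsilon=c_*/(Q^2n)$. Then $L=\frac12\ln d+O(1)$ and (15) holds. Proposition 1 gives the claim. ∎

### 5.2 Weak modulation and weak pulses

**Proof of Theorem 2(b).** For $0<\lambda\le1/e$ and $|\beta|\le1$, let $G_\beta$ be the Möbius map of $\mathbb T$ that sends $v=\cot(x-x_0)$ to $(v-\beta)/\lambda$. Then

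$$
1/G_\beta'(x)=\lambda\sin^2(x-x_0)+\lambda^{-1}\big[\cos(x-x_0)-\beta\sin(x-x_0)\big]^2 .
$$

The push-forward satisfies $\partial_x(G_\beta)_*f=(G_\beta)_*\partial_x(f/G_\beta')$. So, with absolute constants,

$$
\min(G_\beta)_*f\ge c\lambda\min f,\qquad \|(G_\beta)_*f\|_{2,1}\le C\lambda^{-2}\|f\|_{2,1}. \tag{24}
$$

The weight $\omega(x)$ is comparable to $(1+|v|)^{-1}$. Treating $|v|\le2$ and $|v|>2$ separately, we find

$$
\frac12\int_{-1}^1\omega(G_\beta(x))\,d\beta\le C\int_{-1}^1\frac{d\beta}{1+|v-\beta|/\lambda}\le C\lambda\ln(1/\lambda)\,\omega(x). \tag{25}
$$

*Realizing $G_\beta$ without pulses.* For $\eta\in C_c^\infty(0,\pi)$, the pulse-free flow over $[0,\pi]$ is a Möbius map. It is the identity for $\eta=0$, and its derivative there in the direction $\eta$ is the vector field

$$
-\Big(\int\eta(t)\sin^2(x-t)\,dt\Big)\partial_x .
$$

These fields span the three dimensional Lie algebra of the group. By the inverse function theorem, admissible inputs realize a neighbourhood of the identity. The group is connected, so the powers of this neighbourhood exhaust it. By compactness, there is $k=k(\lambda,\eta_0,m)$ such that every $G_\beta$ is the pulse-free flow of an admissible input compactly supported in $(0,k\pi)$.

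*One block with pulses.* Given a state $w$, use (25) to choose $\beta$ with

$$
\int(\omega\circ G_\beta)\,w\le C\lambda\ln(1/\lambda)\int\omega w,
$$

and apply the corresponding input. The new state is $w^+=(G_\beta)_*f$, where $f$ is the final value of the solution of (5).

Let $\alpha\le1$. Write $C_\lambda$ for constants that depend on $\lambda,K,\eta_0,m$ but not on $\alpha$ or $w$. During the block, $\theta\le C_\lambda$ and $a\le C_\lambda\alpha$. The function $\omega\circ G_\beta$ is $C_\lambda$-Lipschitz, so (5), (13) and Lemma 2 give

$$
\Big|\int(\omega\circ G_\beta)(f-w)\Big|\le C_\lambda\alpha\int r\,\big(\mu_1+\omega(\theta)\big)\,d\theta\le C_\lambda\alpha\int\omega w .
$$

Combine this with (9) and (24). For $\alpha\le\alpha_0(\lambda,K,\eta_0,m)$ and an absolute constant $C_1\ge1$,

$$
\int\omega w^+\le C_1\lambda\ln\frac1\lambda\int\omega w,\qquad \min w^+\ge\frac\lambda{C_1}\min w,\qquad \|w^+\|_{2,1}\le\frac{C_1^2}{\lambda^2}\|w\|_{2,1}.
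$$

*Iteration.* By Markov's inequality, after $j$ blocks the state satisfies (14) with

$$
\epsilon_j=C_0\big(C_1\lambda\ln(1/\lambda)\big)^j,\qquad Q_j=C_0^2\big(C_1^2\ln(1/\lambda)\big)^j,
$$

where $C_0\ge1$ depends on the initial state. Put $\varsigma=\min(\kappa/4,1/10)$. Fix $\lambda$, depending only on $\varsigma$, so small that $\epsilon_j\to0$ and $Q_j\le\epsilon_j^{-\varsigma}$ for large $j$.

Let $n=\max(2d,n_0)$ with $n_0$ large, and let $j$ be the first index with $\epsilon_j^{1-2\varsigma}\le c_*/n$. Then $j=O(\ln n)$, and $\epsilon_j$ is comparable to $n^{-1/(1-2\varsigma)}$. The right inequality in (15) holds by construction. The left one holds because $Q_j^2/(n\sqrt{\epsilon_j})\le C\epsilon_j^{1/2-4\varsigma}$ is small.

With $L=jk\pi$, Proposition 1 gives an error of at least

$$
c_*\,\epsilon_j^{1+\varsigma}\,n^{-m-1}\ge c\,n^{-m-2-4\varsigma}\ge c\,n^{-m-2-\kappa}.
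$$

The pieces of the input have disjoint compact supports, so their concatenation is admissible. ∎

### 5.3 The preparation time cannot stay bounded

**Proposition 2.** *For a fixed $C^\infty$ initial state and fixed $T$, there are reductions whose error on $[0,T]$ is $O(d^{-p})$ for every $p$, uniformly over admissible modulations.*

*Proof.* The operators $M_{s,a}$ are uniformly bounded on each Sobolev space $H^p(\mathbb T)$. By (8) and Gronwall's inequality, so is $f$. Project (5) and its initial value on the Fourier modes of order at most $N$, and adjoin (4). The right-hand side of (5) is Lipschitz on bounded subsets of $H^1$. For large $N$, Gronwall's inequality bounds the $H^1$ error by a constant times the largest projection error of $f$, which is $O(N^{-p})$ for every $p$. The $H^1$ norm controls the point value $r$. ∎

## 6 Conclusion

For Lorentzian initial states and modulations with $m$ bounded derivatives, worst-case accuracy $\delta$ for the shot-noise equation requires order $\delta^{-1/(m+2)}$ variables, and this number suffices. In particular, no extension of the 2CC model converges geometrically in the number of variables uniformly over this class, whatever the choice of phase, cumulants or closure. Under the conditions of Theorem 2, power-law lower bounds also hold from the asynchronous state.

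These statements are asymptotic in $d$, and we have not optimized the constants. They do not conflict with the numerical accuracy reported in [8] for sinusoidal forcing. Our unfavourable inputs act on a nearly synchronous population and contain frequencies of order $d$. The reduction of Section 4 settles the number of variables but is not a fast algorithm, since evaluating its output requires solving (5).

Two questions remain open. The first is whether Theorem 2(b) extends to all $\alpha$, possibly with a different exponent. The second is the corresponding rate for the diffusion approximation. Our proof uses the finite displacement caused by a single pulse and does not apply there.
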